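# Tensor Gradient Flow Remains Greedy Matching at Large Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient flow (GF) for canonical polyadic (CP) factorization of order $\nu\ge3$, started from independent Gaussian weights whose scale $\sigma$ may be arbitrarily small or arbitrarily large. The target has nearly orthogonal components in dimension $d$. Its rank, its condition number and the model width are at most a small power of $d$. For every $\sigma$ outside a narrow window around $\sigma_*=d^{-3/4+1/\nu}$, we prove that GF learns the components one at a time, following a greedy matching with explicit activation clocks. In particular, unmodified GF recovers the decomposition at exact rank. Above $\sigma_*$ the mechanism is not that of small initialization: one factor of each model component collapses, and the random imbalance between its factors sets its speed. The learning time therefore has three phases in $\sigma$, and in the middle phase it does not depend on $\sigma$. For equal amplitudes, the Random Edge loss curve holds up to $\sigma_*$ and is replaced by another explicit curve above it. For power-law amplitudes, the three phases have three different scaling exponents.

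## 1 Introduction [Appendix A1]

Exactly solvable accounts of feature learning usually start from very small weights. Training then passes through a sequence of simple states, and the transitions can be studied separately. Large weights are associated with the opposite behavior, lazy training (Chizat et al., 2019). A narrow model, however, cannot fit its target without moving its features. Neither picture says how it learns when its weights are not small.

Yarotsky, Golikov and Gusev (2026b), cited below as YGG, solved the vanishing-initialization limit for diagonal tensors. Each model component (*atom*) and each target component (*sector*) share a random activation clock, and GF matches atoms to sectors greedily in the order of these clocks. For equal amplitudes, this gives the loss curve of Random Edge matching. They send $\sigma\to0$ first, and they ask how large $\sigma$ may be as the system grows.

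We answer this question for targets of polynomially low rank, and we determine what happens beyond the threshold. Greedy matching turns out not to require small weights. In high dimension, the small *overlap* between a random atom and a sector is enough to separate the learning events. The initialization scale decides which clocks govern them.

**Relation to prior work.** Greedy selection was previously proved under small initialization (YGG; Ren et al., 2025) or under an orthonormality constraint on the model (Ben Arous et al., 2024). Our flow is unconstrained, and its initial loss can be arbitrarily large. Appendix A1 gives a fuller comparison and identifies the ideas we borrow.

**Our contributions.**

- **Learning trajectory without small initialization.** We identify the order and times of all learning events on both sides of $\sigma_*$, with rank and width growing together with $d$ (Theorem 1).
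- **The range of the Random Edge law.** We show that this law ends at $\sigma_*$ and derive its replacement (Theorem 2).
- **Initialization-dependent scaling laws.** We compute the loss exponent for power-law targets in each phase. At large initialization, training accelerates linearly with width, up to logarithms (Theorem 3).

## 2 Setup and incoherent targets [Appendix A2]

**Model and targets.** Fix $\nu\ge3$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. Inner products are conjugate-linear in the first argument. The target and the model are
$$T=\sum_{i=1}^pT_i,\quad T_i=\lambda_i\,e_i^1\otimes\dots\otimes e_i^\nu,\qquad \widehat T=\sum_{k=1}^HA_k,\quad A_k=u_k^1\otimes\dots\otimes u_k^\nu ,$$
where the $e_i^a\in\mathbb K^d$ are unit vectors. One size parameter $N$ bounds the problem:
$$p,\ H,\ \log d\le N,\qquad N^{-1}\le\lambda_i\le1,\qquad |\langle e_i^a,e_j^a\rangle|\le N/\sqrt d\quad(i\ne j).\tag{1}$$
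The overlap condition holds for orthogonal components and, with high probability, for independent uniformly random ones. Over $\mathbb C$, another example is addition modulo $p$ on $\mathbb Z_d$ with $p\mid d$. After normalization, it is a sum of $p$ orthogonal Fourier sectors of amplitude one.

The weights follow
$$\dot u_k^a=-\nabla_{u_k^a}L,\qquad L=\tfrac12\|T-\widehat T\|_F^2,\qquad u_k^a(0)=\sigma g_k^a ,$$
with independent $g_k^a\sim\mathcal N_{\mathbb K}(0,I_d)$. Gradients refer to the real Euclidean structure. Put $g_{ki}^a=\langle e_i^a,g_k^a\rangle$.

**Imbalance.** GF conserves the differences between the squared norms of the factors of an atom. Thus
$$\|u_k^a(t)\|^2=q_k(t)+\sigma^2\sqrt d\,\delta_k^a,\qquad \delta_k^a=\frac{\|g_k^a\|^2-\min_b\|g_k^b\|^2}{\sqrt d}.\tag{2}$$
The mode with $\delta_k^a=0$ is the *weak mode* of atom $k$. Its other modes are *strong*. Define
$$\sigma_0=d^{-1+1/\nu},\qquad\sigma_*=d^{-3/4+1/\nu}.$$

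**Activation clocks.** Each pair $(k,i)$ has an *isolated flow* $dz/d\theta=V_{ki}(z)$, with $z^a(0)=g_{ki}^a$, in a slow time $\theta=\theta(t)$. Its clock $\tau_{ki}$ is the blow-up time of this flow. There are two regimes.

In the *balanced regime* $\sigma<\sigma_*$, set
$$\bar q(t)=\big((\sigma^2d)^{1-\nu}+2(\nu-1)t\big)^{-\frac1{\nu-1}},\qquad \theta=\frac{\bar q(t)^{-\nu/2}-\bar q(0)^{-\nu/2}}{\nu\,d^{(\nu-2)/2}},\qquad V_{ki}^a=\lambda_i\prod_{b\ne a}\overline{z^b}.\tag{3}$$
These are the clocks $\tau_\nu(g_{ki})/\lambda_i$ of YGG, read in a nonlinear time.

In the *collapsed regime* $\sigma>\sigma_*$, the isolated flow involves only the strong modes of atom $k$:
$$\theta=\frac{t}{\sigma^2d^{\nu-3/2}},\qquad V_{ki}^a=\frac{\lambda_i^2}{\delta_k^a}\,z^a\prod_{b\text{ strong},\,b\ne a}|z^b|^2 .\tag{4}$$
It can be integrated, giving
$$\tau_{ki}=\frac{J\big((|g_{ki}^a|^2)_a,\delta_k\big)}{2\lambda_i^2},\qquad J(\rho,\delta)=\int_0^\infty\frac{dx}{\prod_{a\text{ strong}}(\rho_a+x/\delta^a)}.\tag{5}$$

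## 3 Greedy matching without small initialization [Appendix A3]

**Greedy clock process.** Scan the pairs by increasing clock, and accept a pair if its atom and sector are both unused. Let $\theta_1^*<\dots<\theta^*_{\rm last}$ be the accepted clocks. Write $\mathcal S(\theta)$ for the sectors matched by time $\theta$, and put $L_*(\theta)=\frac12\sum_{i\notin\mathcal S(\theta)}\lambda_i^2$.

**Theorem 1 (Matching at small and large scales).** *There is $C=C(\nu)$ with the following property. Assume (1), $N\ge C$, $d\ge N^C$, and*
$$0<\sigma\le N^{-C}\sigma_*\qquad\text{or}\qquad\sigma\ge N^C\sigma_* .$$
*Then the following statements hold with probability at least $1-1/N$.*

*(a) The clocks are finite and distinct. Whenever $\theta=\theta(t)\ge\theta_1^*/N$ and $|\theta/\theta_j^*-1|\ge N^{-7}$ for all $j$,*
$$\Big\|\widehat T(t)-\sum_{i\in\mathcal S(\theta)}T_i\Big\|_F\le d^{-1/4}.$$

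*(b) For every $\theta=\theta(t)\ge\theta_1^*/N$, with $\theta^\pm=(1\pm3N^{-7})\theta$,*
$$L_*(\theta^+)-d^{-1/5}\le L(t)\le L_*(\theta^-)+d^{-1/5}.$$

*(c) If $H=p$, then $A_k(t)\to T_i$ as $t\to\infty$ for every accepted pair $(k,i)$.*

Inverting (3) and (4) gives the physical time of an event with clock $\theta$. Here and below, $\ll$ means smaller by a sufficiently large power of $N$.

| Initialization | Physical time, to leading order |
|---|---|
| $\sigma\ll\sigma_0$ | $\sigma^{-(\nu-2)}\,\theta$ |
| $\sigma_0\ll\sigma\ll\sigma_*$ | $d^{(\nu-1)(\nu-2)/\nu}\,(\nu\theta)^{2(\nu-1)/\nu}/(2\nu-2)$ |
| $\sigma\gg\sigma_*$ | $\sigma^2d^{\nu-3/2}\,\theta$ |

For $\nu=3$, the fastest learning takes time about $d^{2/3}$, and it occurs throughout the range $d^{-2/3}\ll\sigma\ll d^{-5/12}$. Weights of unit variance lie in the collapsed regime for every $\nu$.

**Proof idea.** An atom that is uncorrelated with the target shrinks under its own contribution to the loss. Its direction starts to respond to the target once its squared factor norms have fallen to about $d^{-1+2/\nu}$. By (2), the strong squared norms cannot fall below the order $\sigma^2\sqrt d$. These two quantities agree at $\sigma_*$.

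Above $\sigma_*$, the weak factor collapses first and then tracks its least-squares value. Eliminating it produces (4).

In both regimes, each relevant direction stays within $d^{-1/2}\,\mathrm{poly}(N)$ of a plane, spanned by its initial value and its eventual sector. The planes of different atoms are nearly orthogonal. This keeps interactions small even when the weights are huge.

## 4 Large-system limit [Appendix A4]

Let $\mathsf v=2$ over $\mathbb R$ and $\mathsf v=1$ over $\mathbb C$. Draw $\nu$ independent $\mathcal N(0,\mathsf v)$ variables, and let $\delta$ list the $\nu-1$ excesses over their minimum. Define
$$\Phi(\delta)=\inf\Big\{J(\rho,\delta):\rho_a>0,\ \sum_a\rho_a=1\Big\}.$$
Let $F_\nu$ be the distribution function of $\tau_\nu(g)$ for a standard Gaussian $g\in\mathbb K^\nu$. The Random Edge curve $\ell_\alpha$ solves $\ell'=-\ell(\alpha-1+\ell)$ with $\ell(0)=1$.

**Theorem 2 (Two loss laws).** *Consider a sequence of problems satisfying the hypotheses of Theorem 1, with all $\lambda_i=1$, $p\to\infty$ and $H/p\to\alpha\in(0,\infty)$.*

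*(a) In the balanced regime, for each $s>0$,*
$$\frac{2L}{p}\xrightarrow{\mathbb P}\ell_\alpha(s)\qquad\text{at }\ \theta=F_\nu^{-1}(s/p).$$

*(b) In the collapsed regime, for each $x>0$,*
$$\frac{2L}{p}\xrightarrow{\mathbb P}\big(1-\alpha\,\mathbb P\{\Phi(\delta)\le x\}\big)_+\qquad\text{at }\ t=\frac{x\,\sigma^2d^{\nu-3/2}}{2(\mathsf v\log p)^{\nu-2}} .$$

Part (b) is the loss curve of a serial dictatorship. The atoms take turns in the order of $\Phi(\delta_k)$, and each takes a free sector until none remain.

The difference between the two laws persists when both are expressed in edge exposure, the mean number of clocks per atom that have been reached. The proof shows that every fixed $x>0$ corresponds to a diverging exposure. At bounded exposure $s$, the matched fraction in the collapsed regime therefore tends to $0$, whereas Random Edge predicts $1-\ell_\alpha(s)$.

## 5 Beyond equal amplitudes: scaling laws [Appendix A5]

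**Theorem 3 (Power-law targets).** *Assume the hypotheses of Theorem 1, with $\lambda_i=i^{-\beta}$ and $\beta>1/2$. Fix a time $t$, and put*
$$I=\theta(t)^{1/\beta}\ \ \text{(balanced)},\qquad I=\big(H\theta(t)\big)^{1/(2\beta+1)}\ \ \text{(collapsed)}.$$
*There is $C'=C'(\nu,\beta)$ such that, if $(\log N)^{C'}\le I\le\min(p,H)/(\log N)^{C'}$, then with probability at least $1-2/N$,*
$$(\log N)^{-C'}I^{1-2\beta}\le L(t)\le(\log N)^{C'}I^{1-2\beta}.$$

In this range, and up to logarithms, the three phases have the following losses.

| Initialization | Loss |
|---|---|
| $\sigma\ll\sigma_0$ | $(\sigma^{\nu-2}t)^{-(2\beta-1)/\beta}$ |
| $\sigma_0\ll\sigma\ll\sigma_*$ | $\big(t/d^{(\nu-1)(\nu-2)/\nu}\big)^{-\nu(2\beta-1)/(2\beta(\nu-1))}$ |
| $\sigma\gg\sigma_*$ | $\big(Ht/(\sigma^2d^{\nu-3/2})\big)^{-(2\beta-1)/(2\beta+1)}$ |

For $\nu=3$ and $\beta=1$, the loss decays as $t^{-1}$, $t^{-3/4}$ and $t^{-1/3}$.

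The last exponent comes from the matching. Atoms with small imbalance are fast, and the leading sectors use them up. The $i$th sector is left with an atom whose smallest imbalance is about $i/H$. Its clock is then about $\lambda_i^{-2}\,i/H$.

## 6 Discussion

**Results and significance.** For narrow CP models in high dimension, incremental learning persists at arbitrarily large initialization. Raising $\sigma$ past $\sigma_*$ changes the loss curve, the scaling exponent and the benefit of width. The cause is a relative fluctuation of only $d^{-1/2}$ in the initial factor norms, which GF conserves while the norms themselves shrink.

**Limitations and open directions.** We have not optimized the power of $d$ that bounds rank and width. The full-rank case $p=d$, in which YGG pose their question, is not covered. We also exclude the window around $\sigma_*$, which contains $\sigma=d^{-1/2}$ when $\nu=4$. Noise, discrete steps and tied factors are not treated.

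## References

- N. Arnosti (2022). Greedy matching in bipartite random graphs. *Stochastic Systems*.
- G. Ben Arous, C. Gerbelot, V. Piccolo (2024). Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.
- R. Berthier, A. Montanari, K. Zhou (2023). Learning time-scales in two-layers neural networks. arXiv:2303.00055.
- A. Bietti, J. Bruna, L. Pillaud-Vivien (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.
- H. Chen, X. Chen, M. Elmasri, Q. Sun (2023). Gradient descent in matrix factorization: understanding large initialization. arXiv:2305.19206.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- R. Ge, Y. Ren, X. Wang, M. Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573.
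- G. Golub, V. Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*
- N. Razin, A. Maman, N. Cohen (2021). Implicit regularization in tensor factorization. arXiv:2102.09972.
- Y. Ren, E. Nichani, D. Wu, J. Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- D. Yarotsky, E. Golikov, Y. Gusev (2026a). Gradient flow through diagram expansions. arXiv:2602.04548.
- D. Yarotsky, E. Golikov, Y. Gusev (2026b). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

## A1 Introduction: context and related work [Section 1]

**Prior work.** Razin et al. (2021) and Ge et al. (2021) established incremental behavior of tensor models from small initialization, the latter for a modified flow. Ben Arous et al. (2024) obtained greedy selection for a fixed number of spikes on the Stiefel manifold, with high dimension supplying the small parameter. Ren et al. (2025) obtained it for shallow networks with up to $d^c$ teacher neurons and initialization $d^{-C}$. They derived the exponent $(2\beta-1)/\beta$ that appears in our first phase.

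The formal expansion of Yarotsky et al. (2026a) identifies the scale $\sigma_0$ and a target-independent decay above it. Chen et al. (2023) study large initialization for matrices.

From YGG we take the terminology, the balanced isolated flow with its invariants, and the organization of the proof into waiting, capture and locking. The conservation law (2) is standard (Du et al., 2018). Eliminating a linear factor is variable projection (Golub and Pereyra, 1973). Berthier et al. (2023) and Bietti et al. (2023) analyze training in which such a separation of time scales is imposed by the algorithm.

**Our contribution and differences.** Here the separation arises by itself, from identically distributed weights and a single learning rate, and its strength is random for each atom. We follow the flow past its initial decay and through every learning event. To our knowledge, the threshold $\sigma_*$, the clocks (5), the curve in Theorem 2(b) and the last two exponents of Section 5 are new.

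## A2 Setup: technical preliminaries [Section 2]

### A2.1 Conventions

Put
$$\varepsilon=d^{-1/2},\qquad\Delta=\sigma^2\sqrt d,\qquad\chi=\varepsilon^{\nu-2}\Delta^{-\nu/2}=(\sigma_*/\sigma)^\nu,\qquad\eta=\max\{\varepsilon,\min(\chi,\chi^{-1})\}.$$
Constants $c,C$ depend only on $\nu$. We choose parameters in the following order.

1. $X\lesssim Z$ means $X\le N^CZ$.
2. We fix $Y=N^{C_1}$, with $C_1$ much larger than the finitely many exponents hidden in $\lesssim$. Those exponents never depend on $C_1$.
3. $O_*(Z)$ denotes a quantity of size at most $Y^CZ$. A quantity $O_*(\eta^c)$ is *negligible* and is written $o_*$. The constant in Theorem 1 is chosen last, so negligible quantities are smaller than any fixed power of $1/Y$ that we need.

The *slow modes* of an atom are all its modes in the balanced regime, and its strong modes in the collapsed regime. Their number is $\nu'$, and $n(a)$ counts the slow modes other than $a$. The field $V_{ki}$ is homogeneous of degree $r+1$, where $r=\nu-2$ (balanced) or $r=2\nu-4$ (collapsed).

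Write $f_k^a=g_k^a/\|g_k^a\|$. Derivatives of norms and extrema are understood as Dini derivatives.

### A2.2 The initialization

**Lemma 1.** *(a) The joint law of all $g_{ki}^a$ and $\|g_k^a\|^2$ is within total variation $N^{-2}$ of the product of their marginals.*

*(b) With probability at least $1-1/N$, the following hold for all indices, with $j\ne k$ and $b\ne a$:*
$$|\langle e_i^a,f_k^a\rangle|,\quad|\langle f_j^a,f_k^a\rangle|,\quad\big|\|g_k^a\|^2/d-1\big|\ \le N\varepsilon,$$
$$|g_{ki}^a|,\quad\big||g_{ki}^a|-|g_{ki}^b|\big|\ \ge N^{-4},\qquad N^{-3}\le\delta_k^a\le2N\ \ (a\text{ strong}).$$
*Moreover, the logarithms of any two clocks differ by at least $N^{-6}$.*

*Proof.* (a) Fix $k,a$. The Gram matrix $G$ of $(e_i^a)_i$ satisfies $\|G-I\|_F\le N^2\varepsilon$. We can write $(g_{ki}^a)_i=G^{1/2}\xi$ and $\|g_k^a\|^2=\|\xi\|^2+X$. Here $\xi$ is standard Gaussian in $\mathbb K^p$, and $X$ is independent of $\xi$, with a unimodal density bounded by $C\varepsilon$.

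A shift by $x$ changes the law of $X$ by at most $C\varepsilon|x|$ in total variation. Replacing $\|\xi\|^2$ by an independent copy therefore costs at most $CN\varepsilon$. Replacing $G$ by $I$ costs at most $CN^2\varepsilon$, by Pinsker's inequality. Sum over $k,a$.

(b) The first line follows from Gaussian tail bounds. For the rest, use the independent model of (a). The variables $|g_{ki}^a|$ and $\|g_k^a\|^2/\sqrt d$ have bounded densities, so the second line fails with probability $O(N^{-2})$.

Given the norms, the clocks are independent. They are almost surely finite, by the computation in Lemma 2. Each is homogeneous of degree $-r$ in a Gaussian vector, whose log-radius has bounded density and is independent of its direction. Thus each log-clock has bounded density. A union bound over at most $N^4$ pairs finishes the proof. ∎

Through the end of Appendix A3 we work on the event in (b).

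### A2.3 The isolated flows

**Lemma 2.** *Every isolated solution $z$, with clock $\tau$, has the following properties.*

*(a) $1\lesssim\tau\lesssim1$, and $\|z(\theta)\|\lesssim(\tau-\theta)^{-1/r}$.*

*(b) At $\theta=\tau-Y^{-r}$, all $|z^a|\gtrsim Y$. In the balanced regime, also $|\arg\prod_az^a|\le\pi/8$.*

*(c) Suppose $dy/d\theta=V(y)+\mathrm{err}$ on $[\theta_0,\theta']$, where $\theta'\le\tau-Y^{-r}$. If $\theta_0$, $y(\theta_0)-z(0)$ and $\int|\mathrm{err}|\,d\theta$ are negligible, then $y-z$ is negligible on this interval.*

*Proof.* In the collapsed regime,
$$|z^a|^2=|g^a|^2+x/\delta^a,\qquad dx/d\theta=2\lambda^2\prod_a|z^a|^2,\qquad x(0)=0 .$$
This proves (5). Up to powers of $N$, each $|z^a|^2$ equals $1+x$ and $\tau-\theta$ equals $(1+x)^{2-\nu}$. This gives (a) and (b).

In the norm $\max_a|y^a-z^a|/|z^a|$, the linearized flow grows at rate at most $C\sum_ad\log|z^a|/d\theta$. The integral of this rate is at most $C\log Y$.

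In the balanced regime, put $P=\prod_az^a$. Then
$$\frac{d|z^a|^2}{d\theta}=2\lambda\operatorname{Re}P,\qquad\frac{dP}{d\theta}=\lambda\sum_a\prod_{b\ne a}|z^b|^2 .$$
Both $\operatorname{Im}P$ and the differences $|z^a|^2-|z^b|^2$ are conserved. Hence the second smallest modulus $z_{(2)}$ is at least $N^{-4}$, and $d\operatorname{Re}P/d\theta\gtrsim1$.

Within time $\lesssim1$ we therefore have $\operatorname{Re}P\ge1$, while $\|z\|\lesssim1$ until then. After a further time $\lesssim1$, all moduli exceed a fixed power of $N$ that dominates the conserved quantities. From then on $|\arg P|\le\pi/8$, and $d|z^a|^2/d\theta$ equals $\lambda|z^a|^\nu$ up to constants. Together with $d\|z\|/d\theta\le C\|z\|^{\nu-1}$, this proves (a) and (b).

Let $D$ be the product of the $\nu-2$ largest moduli. The Jacobian of $V$ has norm at most $C\lambda D$, and
$$\frac{d\operatorname{Re}P}{d\theta}\ge\lambda D^2z_{(2)}^2\ge\lambda D\max\{|\operatorname{Re}P|,N^{-4\nu}\}.$$
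Thus $\int\lambda D\,d\theta\le C\log Y$ up to time $\tau-Y^{-r}$.

In both regimes the linearized flow amplifies errors by at most $Y^C$. The nonlinear remainder is $O_*(\|y-z\|^2)$ while $\|y-z\|\le1$. Gronwall's inequality and continuity give (c). ∎

By Lemmas 1 and 2, distinct clocks are separated by at least some $\Gamma=N^{-C}$. Fix a power $M$ of $N$ such that, for every $k$,
$$\sum_l\int_0^{(\tau_{kl}-\Gamma)_+}\|V_{kl}(z_{kl})\|\,d\theta\le M/8.\tag{6}$$
This choice uses only the isolated flows. Powers of $M$ may be hidden in $\lesssim$ from now on.

## A3 Greedy matching without small initialization: proof [Section 3]

### A3.1 Exact equations

The flow exists for all time, since the total displacement by time $t$ is at most $\sqrt{tL(0)}$. Let $w_k$ be the weak factor of atom $k$. When discussing one atom, we drop $k$ and number the modes so that its weak mode is $1$. Put
$$m=\|A_k\|_F,\qquad v^a=\frac{u^a}{\|u^a\|},\qquad\gamma^a=\prod_{b\ne a}\|u^b\|^2,\qquad\kappa^a=\frac m{\|u^a\|^2}.$$
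If $w=0$, take any unit vector for $v^1$. We use $\kappa^1$ and the equation for $v^1$ only when $w\ne0$.

Contractions are taken with the complex conjugates of the indicated vectors. Let $R^a$ be the contraction of $R=T-\sum_{j\ne k}A_j$ with all $v^b$, $b\ne a$. The number $\varphi=\operatorname{Re}\langle v^a,R^a\rangle$ does not depend on $a$. Direct differentiation gives
$$\begin{aligned}\dot u^a&=\sqrt{\gamma^a}\,R^a-\gamma^au^a,&\qquad\dot v^a&=\kappa^a(R^a-\varphi v^a),\\ \dot q&=2m(\varphi-m),&\qquad\dot m&=m(\varphi-m)\textstyle\sum_a\kappa^a .\end{aligned}\tag{7}$$
In the collapsed regime we also use
$$W:=\varepsilon^{\nu-1}\Delta^{-(\nu-1)/2}=\chi\varepsilon\sqrt\Delta,\qquad\dot\theta=\frac{\varepsilon^{2\nu-4}}\Delta=\chi^2\Delta^{\nu-1},\qquad\Delta\ge\varepsilon^{2(\nu-2)/\nu}.\tag{8}$$

### A3.2 Collapse of the weak factors

**Lemma 3.** *In the collapsed regime there is a time $t_0$, with $\theta(t_0)=o_*$, at which $\|w_k\|\lesssim W$ and $\|v_k^a-f_k^a\|=o_*\varepsilon$ for all atoms and all strong modes.*

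*Proof.* Put $B=\max_k\|w_k\|$ and $Q=(B^2+\Delta)^{1/2}$. By (2), all factor norms are $\lesssim Q$. Assume provisionally that
$$\operatorname{dist}(u_k^a,\mathbb Rf_k^a)\le\varepsilon\sqrt\Delta\qquad\text{for all }k,a.\tag{9}$$
Then $|\langle e_i^a,u_k^a\rangle|\lesssim\varepsilon Q$, and $|\langle u_k^a,u_j^a\rangle|\lesssim\varepsilon Q^2$ for $j\neq k$.

Consider the force $F_k^a=\dot u_k^a+\gamma_k^au_k^a$. The target contributes $\lesssim(\varepsilon Q)^{\nu-1}\le WQ^{2\nu-2}$. Atom $j\neq k$ contributes $-u_j^a\prod_{b\ne a}\langle u_k^b,u_j^b\rangle$. We can either use all $\nu-1$ overlap bounds, or bound the weak factor of $j$ by $B$ and use at least $\nu-2$ of them. Hence
$$\|F_k^a\|\lesssim Q^{2\nu-2}\big(W+\min\{\varepsilon^{\nu-1}Q,\ \varepsilon^{\nu-2}B\}\big).$$

A weak factor of norm $B$ has damping $\gamma\gtrsim Q^{2\nu-2}$. So there is a power $M_1$ of $N$ such that $-\dot B/B\gtrsim Q^{2\nu-2}$ while $B\ge M_1W$. Let $t_0$ be the first time at which $B=M_1W$.

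The initial value $B(0)$ is comparable to $\sqrt{\Delta/\varepsilon}$, and $Q\le2B(0)$. Changing variables from $t$ to $B$ gives
$$\int_0^{t_0}\|F_k^a\|\,dt\lesssim\int_W^{B(0)}\big(W+\min\{\varepsilon^{\nu-1}B(0),B\}\big)\frac{dB}B\lesssim\varepsilon\sqrt\Delta\Big(\chi\log\frac d\chi+\varepsilon^{1/2}\Big)=o_*\varepsilon\sqrt\Delta .$$
Damping only reduces the distance in (9). That distance is therefore at most $o_*\varepsilon\sqrt\Delta$, and (9) persists up to $t_0$.

Strong factors have norm $\gtrsim\sqrt\Delta$, so their components along $f_k^a$ cannot change sign. This gives the claim about directions. Finally, $t_0\lesssim\Delta^{1-\nu}\log(d/\chi)$, so $\theta(t_0)\lesssim\chi^2\log(d/\chi)$ by (8). ∎

In the balanced regime, set $t_0=0$.

### A3.3 Event schedule and bootstrap

Let $i(k)$ be the partner of atom $k$ in the greedy matching. For an unmatched atom, put $e_{i(k)}^a=0$ and $T_{i(k)}=0$. The atom and sector of an accepted pair with clock $\theta^*$ are called

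- *waiting* before slow time $\theta^*-Y^{-r}$;
- *in transit* from then until $\theta^*+Y^{-1/2}$;
- *locked* afterwards.

Unmatched atoms and sectors always wait. At most one pair is in transit at any time. Every rejected pair has an earlier accepted neighbor, so
$$\theta\le\tau_{kl}-\Gamma\qquad\text{if atom }k\text{ and sector }l\ne i(k)\text{ both wait}.\tag{10}$$
We work up to slow time $2\theta_{\rm last}^*$ if $H>p$, and for all time otherwise. Thus $\theta\lesssim1$ whenever some atom is not locked.

Put $\mathcal L_k^a=\operatorname{span}(f_k^a,e_{i(k)}^a)$. We propagate four conditions from $t_0$.

- **(B1)** Every atom satisfies $\operatorname{dist}(v_k^a,\mathcal L_k^a)\le M\varepsilon$ in its slow modes.
- **(B2)** Waiting atoms satisfy $|\langle e_{i(k)}^a,v_k^a\rangle|\le Y^2\varepsilon$ in their slow modes.
- **(B3)** In the balanced regime, waiting atoms satisfy $\bar q/2\le q_k\le2\bar q$. In the collapsed regime, every $w_k$ is within $YW$ of the line $\mathbb Ke_{i(k)}$ in its mode, and waiting atoms satisfy $\|w_k\|\le Y^{2\nu}W$.
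- **(B4)** Non-waiting atoms satisfy $m_k\le2$. Locked atoms satisfy $\|A_k-T_{i(k)}\|_F\le\varepsilon^{5/4}$.

They hold strictly at $t_0$. Until Appendix A3.6, we assume them on an interval starting at $t_0$ and improve them on that interval.

**Size of waiting atoms.** In the balanced regime put $\mu=\bar q^{\nu/2}$. By (3), $1/\mu=1/\mu(0)+\nu\theta\varepsilon^{2-\nu}$, with $\mu(0)\le d^{\nu/2}$. Thus, for $\theta\lesssim1$,
$$\dot\theta=\varepsilon^{\nu-2}\bar q^{\,(\nu-2)/2},\qquad\mu\le\frac{\varepsilon^{\nu-2}}{\nu\theta},\qquad\int_0^\theta\mu\,d\theta'\lesssim\varepsilon^{\nu-2},\qquad\Big(\frac\Delta{\bar q}\Big)^{\nu/2}=\varepsilon^{\nu/2}+\frac{\nu\theta}\chi=o_* .\tag{11}$$
Waiting atoms therefore have $\|u^a\|^2=(1+o_*)q$ and $m\lesssim\mu$.

In the collapsed regime put $\mu=0$. By (B3) and (8), waiting atoms have $q/\Delta=o_*$ and $m=O_*(\varepsilon^{\nu-1})$.

**Interactions.** Call a unit vector in mode $a$ *transverse to atom $j$* if its projection on $\mathcal L_j^a$ has norm $\lesssim\varepsilon$. This holds for $e_l^a$ when $l\ne i(j)$. By (B1), it also holds for every slow direction $v_k^a$ with $k\ne j$. Similarly, a slow $v_k^a$ has overlap $\lesssim\varepsilon$ with every $e_l^a$, $l\ne i(k)$.

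**Lemma 4.** *Let $[x]$ denote contraction with unit vectors in distinct modes, at least $n\ge1$ of which are transverse to atom $j$. Then*
$$\|A_j[x]\|\lesssim(m_j+\varepsilon^{1/4})\varepsilon^n .$$
*If $j$ is locked, then*
$$\|(T_{i(j)}-A_j)[x]\|\lesssim\|T_{i(j)}-A_j\|_F\,\varepsilon^{n-1}\le\varepsilon^{n+1/4}.$$

*Proof.* A transverse vector has overlap $\lesssim\varepsilon$ with a slow direction of $j$. This proves the first bound in the balanced regime.

In the collapsed regime, split $w_j$ into its projection on $e_{i(j)}$ and a remainder. The projection contributes $\lesssim m_j\varepsilon^n$. Since $q_j\le m_j^{2/\nu}\le2$, the tensor containing the remainder has norm
$$\lesssim YW(1+\Delta)^{(\nu-1)/2}\lesssim Y\varepsilon^{2(\nu-1)/\nu}\le\varepsilon^{5/4},$$
by (8). It meets at least $n-1$ transverse vectors in its strong modes. The first bound follows.

If $j$ is locked, then $m_j\gtrsim1$. Hence every $v_j^a$ is within $\lesssim\|T_{i(j)}-A_j\|_F$ of its sector line. Replace these directions by their projections on the sector lines, one at a time. This writes $T_{i(j)}-A_j$ as $\nu+1$ rank-one tensors of norm $\lesssim\|T_{i(j)}-A_j\|_F$. In each, all directions except at most one have overlap $\lesssim\varepsilon$ with transverse vectors. ∎

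Let $E^a$ be the contraction of $R-T_{i(k)}$ with all $v^b$, $b\ne a$. In the collapsed regime, Lemma 4 gives $\|E^1\|\lesssim\varepsilon^{\nu-1}$ for every atom. Also
$$\gamma^1\ge\gamma_0:=\prod_{a\ne1}\Delta\delta^a\gtrsim\Delta^{\nu-1}.$$
By (7), the part $w^\perp$ of $w$ orthogonal to its sector line decreases in norm whenever $\|w^\perp\|>\|E^1\|/\sqrt{\gamma_0}$. With Lemma 3, this gives
$$\|w^\perp\|\lesssim W\qquad\text{for every atom},\tag{12}$$
which improves the corresponding part of (B3).

### A3.4 Waiting atoms

**Lemma 5.** *A waiting atom satisfies (B1) with $M/4$ in place of $M$, and it satisfies (B2) and (B3) strictly. For a matched atom, put*
$$c^a=\langle e_{i(k)}^a,v^a\rangle,\qquad\Pi=\prod_ac^a,\qquad h^a=\operatorname{dist}(v^a,\mathbb Ke_{i(k)}^a).$$
*At the start of its transit,*
$$Y\varepsilon\lesssim|c^a|\lesssim Y\varepsilon\ \ (a\text{ slow}),\qquad|\arg\Pi|\le\pi/4,\qquad m\le1 .$$
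*At that time, $q=(1+o_*)\bar q$ in the balanced regime, while $m\gtrsim(Y\varepsilon)^{\nu-1}$ and $h^1\lesssim Y^{1-\nu}$ in the collapsed regime.*

*Proof.* **Step 1: the force.** Put $c_l^a=\langle e_l^a,v^a\rangle$, and put $y_l^a=c_l^a/\varepsilon$ for slow $a$. Decompose
$$R^a=\sum_{l\text{ waiting}}\lambda_le_l^a\prod_{b\ne a}\overline{c_l^b}+X^a+Z^a .\tag{13}$$
Here $X^a$ comes from the pair in transit, if there is one. The term $Z^a$ comes from the locked pairs and the other waiting atoms. For waiting $l$, Lemma 4 gives
$$\|X^a\|\lesssim\varepsilon^{n(a)},\qquad|\langle e_l^a,X^a\rangle|\lesssim\varepsilon^{n(a)+1},\qquad\|Z^a\|\lesssim(\mu+\varepsilon^{1/4})\varepsilon^{n(a)} .$$
Using also (1) and (B2), and applying Lemma 4 to the full contraction, we obtain
$$\langle e_l^a,R^a\rangle=\lambda_l\prod_{b\ne a}\overline{c_l^b}+O_*\big((\mu+\varepsilon^{1/4})\varepsilon^{n(a)}\big),\qquad\varphi=O_*\big((1+\mu)\varepsilon^{\nu'}\big).\tag{14}$$

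The next two steps show that, for slow $a$ and waiting $l$,
$$\kappa^a\varepsilon^{n(a)}=O_*(\varepsilon\dot\theta),\qquad\kappa^a\lambda_l\prod_{b\ne a}\overline{c_l^b}=\varepsilon\dot\theta\,\big(V_{kl}^a(y_l)+\mathrm{err}\big),\qquad\int|\mathrm{err}|\,d\theta=o_* .\tag{15}$$
The first bound is immediate from (B3), (8) and (11). Together with (14) and (11), it gives $\int\kappa^a|\varphi|\,dt=o_*$.

**Step 2: the balanced regime.** By (7),
$$\frac d{dt}q^{1-\nu}=2(\nu-1)\Big(\frac{m^2}{q^\nu}-\kappa^1\varphi\,q^{1-\nu}\Big).$$
Here $m^2/q^\nu=1+o_*$ and $q(0)=(1+o_*)\bar q(0)$. Variation of constants gives $q=(1+o_*)\bar q$, improving (B3). Thus $\kappa^a=(1+o_*)\varepsilon^{2-\nu}\dot\theta$, and (15) follows.

**Step 3: the collapsed regime.** The argument for (12), applied to all of $w$, gives
$$\|w(t)\|\lesssim W\Big(1+\sup_{[t_0,t]}\|y_{i(k)}\|\Big)^{\nu-1}.\tag{16}$$
By (B2) this is $\lesssim Y^{2\nu-2}W$, improving (B3).

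Put $\omega=\sqrt{\gamma_0}\,w$. Since $\gamma^1=(1+o_*)\gamma_0$, we have
$$\dot\omega=-\gamma^1\big(\omega-(1+o_*)R^1\big),\qquad mv^1=(1+o_*)\omega .$$
By (14), $\langle e_l^1,R^1\rangle$ differs by $o_*\varepsilon^{\nu-1}$ from $\lambda_l\prod_{b\ne1}\overline{c_l^b}$. By (7) and the first bound in (15), this product has time derivative $O_*(\varepsilon^{\nu-1}\dot\theta)$. Moreover, $\dot\theta/\gamma_0\lesssim\chi^2$. Variation of constants therefore gives
$$mc_l^1=\lambda_l\prod_{b\ne1}\overline{c_l^b}+\varepsilon^{\nu-1}\big(o_*+O_*(e^{-\gamma_0(t-t_0)})\big).\tag{17}$$
The exponential has slow-time integral $\lesssim\chi^2$. Substituting (17) and $\kappa^a=(1+o_*)m/(\Delta\delta^a)$ into the left side of the second formula in (15) proves that formula.

**Step 4: tracking.** By (7), (11), (14) and (15), $y_l$ solves the isolated equation with an error of negligible integral, for as long as $k$ and $l$ wait. Its value at $t_0$ is $g_{kl}+o_*$, by Lemmas 1 and 3. Lemma 2(c) applies by (10) and the definition of waiting, and it gives
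$$y_l=z_{kl}+o_* .\tag{18}$$
In particular $\|y_{i(k)}\|\lesssim Y$, which improves (B2).

The entrance bounds on the slow $c^a$, and on $\arg\Pi$ in the balanced regime, follow from Lemma 2. At entrance $\theta\gtrsim1$, so $m\le1$ by the size bounds in Appendix A3.3. In the collapsed regime, the exponential in (17) is negligible by then. Hence
$$m\ge m|c^1|\gtrsim(Y\varepsilon)^{\nu-1},\qquad m\Pi=(1+o_*)\lambda_{i(k)}\prod_{b\ne1}|c^b|^2 ,$$
so $\arg\Pi=o_*$. By (12), $h^1=\sqrt{\gamma^1}\,\|w^\perp\|/m\lesssim Y^{1-\nu}$.

**Step 5: distance from the plane.** For slow $a$, the distance $D=\operatorname{dist}(v^a,\mathcal L_k^a)$ starts at $o_*\varepsilon$ and obeys
$$\dot D\le\kappa^a\big(\operatorname{dist}(R^a,\mathcal L_k^a)+|\varphi|D\big).$$
In (13), the term $l=i(k)$ lies in $\mathcal L_k^a$. The other waiting sectors contribute at most $(M/8+o_*)\varepsilon$ to the integral, by (6), (10), (15) and (18). The term $Z^a$ contributes $o_*\varepsilon$.

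It remains to bound the contribution of $X^a$. While another pair is in transit, the accepted clock of $k$, if it has one, is still at least $\Gamma/2$ away. Thus $\|y_{i(k)}\|\lesssim1$ up to that time. Step 2 or (16) then gives $\kappa^a\varepsilon^{n(a)}\lesssim\varepsilon\dot\theta$, with no power of $Y$.

All transits together last $\lesssim Y^{-1/2}$ in slow time. So $X^a$ contributes $\lesssim Y^{-1/2}\varepsilon$. We conclude that $D\le M\varepsilon/4$. ∎

### A3.5 Capture and locking

**Lemma 6.** *From the start of its transit, an atom satisfies (B1) with $M/2$ in place of $M$, and $m\le3/2$. From the end of its transit, $\|A_k-T_{i(k)}\|_F\lesssim\varepsilon^2$.*

*Proof.* Write $\lambda=\lambda_{i(k)}$ and $\psi=\arg\Pi$. Since $\theta\gtrsim1$, all other atoms have $m_j\le2$. Lemma 4 gives $|\varphi-\lambda\operatorname{Re}\Pi|\lesssim\varepsilon^{\nu'}$ and
$$\|E^a\|\lesssim\begin{cases}\varepsilon^{\nu-1}+h^1\varepsilon^{\nu-2},&\text{collapsed regime, }a\ne1,\\ \varepsilon^{\nu-1},&\text{otherwise.}\end{cases}\tag{19}$$
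For the first case, split $v^1$ into a multiple of $e^1_{i(k)}$, which is transverse to every other atom, and a remainder of norm $h^1$.

**Step 1: an invariant region.** Let $c_0$ be the smallest slow $|c^a|$ at entrance. Consider the region where all slow $|c^a|\ge c_0/2$, where $|\psi|\le\pi/3$, and where, in the collapsed regime, $h^1\le1/Y$.

In this region $|\Pi|\gtrsim(Y\varepsilon)^{\nu'}$ and $|\Pi/c^a|\gtrsim(Y\varepsilon)^{n(a)}$. Therefore
$$\|E^a\|\le\zeta\lambda|\Pi/c^a|,\qquad|\varphi-\lambda\operatorname{Re}\Pi|\le\zeta\lambda|\Pi|,\qquad\text{with }\zeta\lesssim1/Y .$$
In particular $\lambda|\Pi|/3\le\varphi\le3/2$. Equation (7) yields
$$\frac{\dot c^a}{c^a}=\frac{\kappa^a\lambda|\Pi|}{|c^a|^2}\big(e^{-\mathrm i\psi}-|c^a|^2\cos\psi+O(\zeta)\big),\qquad\dot h^a\le\kappa^a\big(\|E^a\|-\varphi h^a\big).\tag{20}$$

The real part shows that $|c^a|$ increases whenever it is at most $3/4$. The sum of the imaginary parts expresses $\dot\psi$ as a positive multiple of $-\sin\psi+O(\zeta)$. In the collapsed regime, $\|E^1\|/\varphi\lesssim Y^{1-\nu}$, so $h^1\lesssim Y^{1-\nu}$ persists. The region is thus invariant. The equation for $m$ then gives $m\le3/2$.

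**Step 2: a lower bound on the speed.** Let $\kappa$ be the smallest slow $\kappa^a$. We claim that, throughout the transit, all slow $\kappa^a\lesssim\kappa$ and
$$\kappa\gtrsim\varepsilon^{2-\nu'}\dot\theta\ \ \text{(balanced)},\qquad\kappa\gtrsim Y^{\nu-1}\varepsilon^{2-\nu'}\dot\theta=\frac{(Y\varepsilon)^{\nu-1}}\Delta\ \ \text{(collapsed)}.\tag{21}$$
In the balanced regime, $\varphi>0$ gives $\dot q\ge-2m^2$. The equation for $q^{1-\nu}$ and (11) then give $q\ge\bar q/2$, and the claim follows.

In the collapsed regime, the slow $\kappa^a$ are comparable by (2). The lower bound on $\varphi$ preserves $m\gtrsim(Y\varepsilon)^{\nu-1}$, which proves (21) when $q\le\Delta$. When $q>\Delta$, we have the larger bound $\kappa\gtrsim q^{\nu/2-1}\ge\varepsilon^{\nu-2}/(\chi\Delta)$.

**Step 3: alignment.** Until the smallest slow modulus $c=\min_a|c^a|$ reaches $1/2$, equation (20) gives $\dot c\gtrsim\kappa c^{\nu'-1}$. Over this stage,
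$$\int\kappa\,dt\lesssim(Y\varepsilon)^{2-\nu'} ,$$
where for $\nu'=2$ we absorb $\log d\le N$. By (21), the stage lasts $\lesssim1/Y$ in slow time.

For slow $a$, the distance $D$ from $\mathcal L_k^a$ satisfies $\dot D\le\kappa^a(\|E^a\|-\varphi D)$. By (19), its increase during this stage is
$$\lesssim\varepsilon^{\nu-1}(Y\varepsilon)^{2-\nu}\ \ \text{(balanced)},\qquad\lesssim Y^{-1}\varepsilon^{\nu-2}(Y\varepsilon)^{3-\nu}\ \ \text{(collapsed)}.$$
Both bounds are at most $\varepsilon/Y$.

Afterwards all $|c^a|\ge1/2$, so $\varphi\ge\varphi_0$ for some $\varphi_0\gtrsim1$. Since $\|E^a\|\lesssim\varepsilon/Y$, the distance $D$ decreases whenever it exceeds $N^C\varepsilon/Y$. Hence $D\le M\varepsilon/2$ at all times.

**Step 4: growth.** Let $m_1$ be the amplitude at the end of Step 3. While $m\le\varphi_0/2$, equation (7) gives
$$\dot m/m\gtrsim\kappa^1=m/q\ge m^{1-2/\nu}.$$
So $m$ reaches $\varphi_0/2$ within physical time $\lesssim m_1^{-(\nu-2)/\nu}$, and it stays above that level.

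In the balanced regime, $m_1\gtrsim\bar q^{\nu/2}$ and $\dot\theta$ decreases, so this takes slow time $\lesssim\varepsilon^{\nu-2}$. In the collapsed regime, $m_1\gtrsim\varepsilon^{\nu-1}$ and $\dot\theta\le\varepsilon^{2(\nu-1)(\nu-2)/\nu}$, so it takes slow time $\lesssim\varepsilon^{2/3}$.

**Step 5: locking.** From now on $m\gtrsim1$ and $q\le2$, so every $\kappa^a\gtrsim(1+\Delta)^{-1}$.

Suppose that all $\|E^a\|\le x\le\varepsilon$ on a time interval. There (20) holds with $\zeta\lesssim x$. Thus $h^a$ and $|\psi|$ decrease exponentially, at rate $\gtrsim(1+\Delta)^{-1}$, until they are $\lesssim x$. Then $|\varphi-\lambda|\lesssim x$, and (7) drives $|m-\lambda|$ to the same order. We obtain
$$\|A_k-T_{i(k)}\|_F\lesssim x\qquad\text{after physical time }\lesssim(1+\Delta)\log(1/x).\tag{22}$$

By (19), $\|E^1\|\lesssim\varepsilon^2$ always. So $h^1\lesssim\varepsilon^2$ after physical time $\lesssim1+\Delta$. From then on all $\|E^a\|\lesssim\varepsilon^2$, and (22) applies with $x=N^C\varepsilon^2$.

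By (8) and (11), $(1+\Delta)\dot\theta\lesssim\varepsilon$. Steps 3–5 together therefore last $\lesssim1/Y$ in slow time, which is less than the length of the transit. ∎

### A3.6 Completion of the proof of Theorem 1

Estimate (12) and Lemmas 5 and 6 strictly improve (B1)–(B4). They also establish each condition, strictly, at the moment when it first applies. By continuity, the conditions hold on the whole working interval.

(a) Since the clocks are $\gtrsim1$, the times in (a) lie after $t_0$ and outside all transits. Locked atoms are within $\varepsilon^{5/4}$ of their sectors. Waiting atoms have norm $\lesssim\varepsilon^{\nu-2}$, by the size bounds in Appendix A3.3. The total error is $\lesssim\varepsilon$, and hence at most $d^{-1/4}$. If $H>p$, the bound extends past $2\theta_{\rm last}^*$ because $\|T-\widehat T\|_F$ is nonincreasing.

(b) At the times in (a), we have $|L-L_*|\le d^{-1/5}$ by (1). The excluded windows are disjoint by Lemma 1. If $\theta$ lies in one of them, its two endpoints lie in $[\theta^-,\theta^+]$. Monotonicity of $L$ and $L_*$ gives the claim.

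(c) If $H=p$, all atoms and sectors eventually lock. Put $X=\max_j\|A_j-T_{i(j)}\|_F$. Every direction of a locked atom, including the weak one, is transverse to the other atoms. Lemma 4 therefore gives $\|E^a\|\lesssim\varepsilon^{\nu-2}X$ for every atom and mode. By (22), $\limsup X\lesssim\varepsilon\limsup X$, so $X\to0$. ∎

## A4 Large-system limit: proof of Theorem 2 [Section 4]

On the event of Lemma 1(b), the interval $[\theta^-,\theta^+]$ contains at most one clock. By Theorem 1(b), it suffices to find the limit of $|\mathcal S(\theta)|/p$. The limits below are positive, which also verifies $\theta\ge\theta_1^*$ with probability tending to one. We use the independent model of Lemma 1(a).

(a) The clocks are i.i.d., and $F_\nu$ is continuous and strictly increasing (YGG, Appendix A2). So the numbers $F_\nu(\tau_{ki})$ are independent and uniform.

We apply the following result of Arnosti (2022), in the form of YGG, Proposition 1. Give the edges of $K_{H,p}$ independent uniform priorities, and run greedy matching on those with priority at most $s/p$. If $H/p\to\alpha$, the fraction of unmatched sectors converges in probability to $\ell_\alpha(s)$. This is the claim.

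(b) The function $J$ is decreasing and homogeneous of degree $2-\nu$ in $\rho$. It is increasing and homogeneous of degree one in $\delta$. Hence $\Phi$ is positive, continuous and homogeneous, and $\Phi(\delta)$ has an atomless law that charges every interval $(0,x)$. By the central limit theorem, the i.i.d. variables $\Phi(\delta_k)$ converge in law to $\Phi(\delta)$.

Put $\mathsf b=\mathsf v\log p$. Call a pair *exposed* if its clock has been reached, that is, if $J\le x\mathsf b^{2-\nu}$. Fix $\zeta\in(0,1)$ and condition on the imbalances. For a standard scalar Gaussian, $\mathbb P(|g|^2\ge y)$ equals $e^{-y/\mathsf v}$ up to polynomial factors in $1+y$. The same holds for a sum of $\nu-1$ such squares. In the rest of this proof, $c>0$ may depend on $\zeta$.

Suppose $\Phi(\delta_k)\ge(1+\zeta)x$. Exposure then requires
$$\sum_{a\text{ strong}}|g_{ki}^a|^2\ge(1+\zeta)^{1/(\nu-2)}\,\mathsf b ,$$
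which has probability at most $p^{-1-c}$. The expected number of matched atoms of this kind is $o(p)$.

Call an atom *fast* if $\Phi(\delta_k)\le(1-\zeta)x$. For such an atom, choose $\rho$ in the simplex with $J(\rho,\delta_k)\le(1-\zeta/2)x$. The pair $(k,i)$ is exposed whenever
$$|g_{ki}^a|^2\ge(1-\zeta/2)^{1/(\nu-2)}\,\mathsf b\,\rho_a\qquad\text{for all strong }a .$$
This has probability at least $p^{-1+c}$, uniformly in $\rho$ and independently over pairs. So the probability that some $\zeta p$ fast atoms and $\zeta p$ sectors have no exposed pair between them is at most $2^{H+p}\exp(-\zeta^2p^{1+c})$, which tends to zero.

The greedy matching is maximal among the exposed pairs. With probability tending to one, we therefore have
$$\min\big\{p,\ \#\{k:\Phi(\delta_k)\le(1-\zeta)x\}\big\}-\zeta p\ \le\ |\mathcal S|\ \le\ \#\{k:\Phi(\delta_k)<(1+\zeta)x\}+\zeta p .$$
Apply the law of large numbers, use $|\mathcal S|\le p$, and let $\zeta\to0$. ∎

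A positive fraction of the atoms are fast, and each has at least $p^c$ exposed pairs in expectation. This proves the statement about diverging exposure in Section 4.

## A5 Scaling laws: proof of Theorem 3 [Section 5]

We again use the independent model. In the balanced regime, put $\xi_k=1$ and $\beta'=\beta$. In the collapsed regime, let $\xi_k$ be the smallest strong $\delta_k^a$, and put $\beta'=2\beta$. Let $\Lambda=C(\log N)^\nu$ with $C$ large.

**Step 1: clock bounds.** Outside an event of probability $O(N^{-2})$, all $|g_{ki}^a|^2\le C\log N$ and all strong $\delta_k^a\in[N^{-3},2N]$. Using $\tau_\nu(g)\ge c\|g\|^{2-\nu}$ or (5), we obtain
$$\tau_{ki}\ge\xi_k\,i^{\beta'}/\Lambda\qquad\text{for every pair}.\tag{23}$$

In the balanced regime, call a pair *good* if $\tau_\nu(g_{ki})$ is below its median. In the collapsed regime, call it good if all $|g_{ki}^a|\ge1$. Pairs are good independently of each other and of the imbalances, with probability at least $c$.

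For a good pair in the collapsed regime, with $\delta_+=\max_a\delta_k^a$,
$$J\le\int_0^\infty\frac{dx}{(1+x/\xi_k)(1+x/\delta_+)}\le\xi_k\Big(1+\log\frac{\delta_+}{\xi_k}\Big).$$
Thus, in both regimes,
$$\tau_{ki}\le\Lambda\,\xi_k\,i^{\beta'}\qquad\text{for every good pair}.\tag{24}$$

In the collapsed regime we also have
$$\mathbb P(\xi_k\le x)\le Cx\quad(x>0),\qquad\mathbb P(\xi_k\le x)\ge cx\quad(1/N\le x\le1).\tag{25}$$
The upper bound follows from the bounded density of $\|g_k^a\|^2/\sqrt d$. The lower bound holds for $\nu$ independent Gaussians. Replacing them one at a time by the centered, normalized squared norms costs $O(\varepsilon)$ by the Berry–Esseen theorem, since each one-variable section of the event is a union of boundedly many intervals.

**Step 2: upper bound on the loss.** Put $I_-=I/\Lambda^5$, and fix a sector $i\le I_-$. Call atom $k$ *eligible* if $(k,i)$ is good and, in the collapsed regime, $\xi_k\le I/H$.

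By (25) and Chernoff's bound, there are at least $cI$ eligible atoms, except with probability $e^{-cI}$. By (24) and the definition of $I$, each has
$$\tau_{ki}\le\Lambda^{1-5\beta'}\theta\le\theta/2 .$$
Suppose that $i$ is unmatched at time $\theta/2$. Then every eligible atom was matched to a sector $l$ with $\tau_{kl}<\tau_{ki}$. By (23) and (24),
$$l\le\Lambda^{2/\beta'}i\le\Lambda^4I_-=I/\Lambda .$$
There are fewer than $cI$ such sectors, a contradiction. Hence all sectors up to $I_-$ are matched by time $\theta/2$, and $L_*(\theta/2)\le C_\beta I_-^{1-2\beta}$.

**Step 3: lower bound on the loss.** Put $I_+=\Lambda^5I$. In the balanced regime, (23) shows that no sector $i\ge I_+$ is matched by time $2\theta$.

In the collapsed regime, such a match requires
$$\xi_k\le2\Lambda\theta/I_+^{2\beta}\le I/H .$$
By (25) and Chernoff's bound, at most $CI\le I_+/2$ atoms satisfy this, except with probability $e^{-cI}$.

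For large $C'$ we have $2I_+\le p$. So a fixed fraction of the sectors in $[I_+,2I_+]$ are unmatched at time $2\theta$, and $L_*(2\theta)\ge c_\beta I_+^{1-2\beta}$.

**Step 4: return to GF.** For large $C'$ we have $I_-\ge1$, so Step 2 gives $\theta\ge\theta_1^*$. Theorem 1(b) transfers both bounds to $L(t)$. Its error $d^{-1/5}$ is harmless, because $L_*(2\theta)\ge\lambda_p^2/2\ge N^{-2}/2$. The failure probabilities sum to at most $1/N+O(N^{-2})+2Ne^{-cI}\le2/N$. ∎
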